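# Locating the Maximal Stretch of Infinity-Harmonic Maps on Hyperbolic Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maps of least Lipschitz constant between closed hyperbolic surfaces underlie Thurston's metric on Teichmüller space. Daskalopoulos and Uhlenbeck construct such maps, called infinity-harmonic, as limits of Schatten $p$-harmonic maps. They leave open whether these maps are optimal, that is, whether they attain their Lipschitz constant only where every minimizer must. This work settles the question. It treats Lipschitz minimization as a Laplacian problem with adaptive weights and studies those weights at exponential scale. The locus of maximal stretch is shown to be the canonical lamination together with at most finitely many extra leaves. In genus two there are never extra leaves. In every higher genus, every hyperbolic surface has arbitrarily close targets for which no infinity-harmonic map is optimal.

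## 1 Introduction

Minimizing a Lipschitz constant rarely determines a map, because the objective only sees the points where the map is steepest. For homotopy equivalences between non-isometric closed hyperbolic surfaces, the points where *every* minimizer is steepest form a geodesic lamination, called the canonical lamination (Thurston, 1998; Guéritaud & Kassel, 2017). A minimizer is *optimal* if it is strictly less steep everywhere else.

Optimal maps can be obtained by averaging countably many minimizers (Guéritaud & Kassel, 2017), but the result depends on arbitrary choices. One can instead minimize an $L^p$ energy and let $p\to\infty$. This yields the infinity-harmonic maps of Daskalopoulos & Uhlenbeck (2022), which are variationally natural but hard to control. Those authors list optimality of these maps as an open problem, and announce a positive answer when the canonical lamination consists of closed geodesics.

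We approach the problem through the dual viewpoint of Cerviño et al. (2023). They recast the minimization of a Lipschitz constant on a manifold as Laplacian regularization weighted by a probability distribution that moves toward the steepest points. Weak limits of these weights cannot decide optimality, since they are always supported on the canonical lamination (Daskalopoulos & Uhlenbeck, 2022, Theorem 1.8). We therefore ask where the weights are *not exponentially small*, and we reweight them to bring those regions into view.

An example explains how optimality can fail. If the canonical lamination is orientable, a minimizer can slide along its leaves. The feasible slides form an interval, at whose endpoints additional geodesics become taut. When the leaves are not closed, the weights favor one particular slide, determined by the geometry near the lamination. The rest of the surface can make that slide infeasible, and the limit map then has an additional taut geodesic.

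The contributions are as follows.

- **(C1)** We prove a maximum principle on the set where the weights are not exponentially small (Section 3.1).
- **(C2)** We show that the stretch locus of an infinity-harmonic map is the canonical lamination plus finitely many leaves (Section 3.2).
- **(C3)** We show how the weights constrain sliding along closed and non-closed leaves (Section 3.3).
- **(C4)** We prove that optimality always holds in genus two and fails in every higher genus (Section 4).

### Related Work

The closest work is Daskalopoulos & Uhlenbeck (2022), from which we take the approximation scheme and its two variational identities. Relative to their support theorem, we determine the stretch locus of the limit map itself. For circle-valued maps, this locus is a lamination by Daskalopoulos & Uhlenbeck (2020). That case has scalar comparison principles, which are unavailable for vector-valued maps (Sheffield & Smart, 2012). Moser (2026) characterizes infinity-harmonic maps through currents. Relative to Cerviño et al. (2023), we use matrix-valued weights, and we use them in proofs rather than in an algorithm.

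Several ingredients adapt known ideas. Exponential reweighting is Cramér's device from large deviations. Lemma 2 is a scale-explicit form of the $H^1$ estimate of Daskalopoulos & Uhlenbeck (2022, Theorem 1.5). Angle comparison and sliding along leaves appear in Thurston (1998) and Guéritaud & Kassel (2017). The area argument for rectifiable invariant sets follows an idea of Zeghib (1995).

## 2 Minimizing Lipschitz Constants between Hyperbolic Surfaces

Let $M$ and $N$ be hyperbolic structures on a closed oriented surface of genus $g\ge2$. All maps $M\to N$ are homotopic to the identity. We use the same letter for a map and for its equivariant lift $\mathbb H^2\to\mathbb H^2$.

Let $L$ be the least Lipschitz constant of such a map. We assume $L>1$, which excludes only the case in which $M$ and $N$ are the same marked structure. An $L$-Lipschitz map is called *best Lipschitz*.

**Definition 1 (Stretch Locus).** For a best Lipschitz map $f$, let $\operatorname{Lip}_x f=\lim_{\delta\to0}\operatorname{Lip}(f|_{B(x,\delta)})$. The stretch locus of $f$ and the canonical lamination are
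$$E(f)=\{x:\operatorname{Lip}_xf=L\},\qquad \Lambda=\bigcap_{f\text{ best Lipschitz}}E(f).$$
The map $f$ is *optimal* if $E(f)=\Lambda$. It *stretches* a complete unit-speed geodesic $\gamma$ if, in $\mathbb H^2$, we have $d(f\gamma(s),f\gamma(t))=L|s-t|$ for all $s,t$.

**Definition 2 (Infinity-Harmonic Map).** For $p>2$, let $u_p$ minimize
$$J_p(f)=\int_M (s_1^p+s_2^p)$$
over $W^{1,p}$ maps, where $s_1\ge s_2$ are the singular values of $df$. A uniform limit $u$ of $u_p$ along a sequence $p\to\infty$ is called infinity-harmonic.

Our goal is the following theorem.

**Theorem 1.**

1. *For every infinity-harmonic map $u$, the set $E(u)$ is a geodesic lamination consisting of $\Lambda$ and at most finitely many isolated leaves.*
2. *If $g=2$, every infinity-harmonic map is optimal.*
3. *If $g\ge3$, then for every $M$ and every $\varepsilon>0$ there is an $N$ with $1<L<1+\varepsilon$ such that no infinity-harmonic map $M\to N$ is optimal.*

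We rely on the following known facts.

**(F1)** The set $\Lambda$ is a nonempty geodesic lamination, every best Lipschitz map stretches its leaves, and optimal maps exist (Guéritaud & Kassel, 2017).

**(F2)** The minimizer $u_p$ exists, is unique, and satisfies (2) and (3) below. Infinity-harmonic maps exist and are best Lipschitz (Daskalopoulos & Uhlenbeck, 2022, Theorems 1.1, 1.2, 1.4 and Proposition 2.8).

**(F3)** A geodesic lamination consists of finitely many minimal sublaminations and finitely many isolated leaves whose ends accumulate on them. Laminations of $M$ and $N$ correspond through the circle at infinity (Canary et al., 1987). In particular, a map sends a geodesic that it stretches to the corresponding geodesic of $N$.

**(F4)** Let $\nu$ be a lamination of $M$ whose complementary regions are ideal triangles, and let $K>1$. There are a hyperbolic structure $M'$ and a $K$-Lipschitz *stretch map* $M\to M'$ that sends the leaves of $\nu$ to geodesics and multiplies their length by $K$. In each corner of each triangle, it sends the horocyclic arc of length $\ell\le1$ to the one of length $\ell^K$ (Thurston, 1998). Moreover, structures that receive $K$-Lipschitz maps from a fixed structure converge to it as $K\to1$ (Papadopoulos & Théret, 2007).

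## 3 Maximal Stretch with Adaptive Laplacian Weights

The matrix form of the duality in Cerviño et al. (2023) is
$$\operatorname{Lip}(f)^2=\sup\Big\{\int_M\operatorname{tr}(df\,\sigma\,df^\top)\ :\ \sigma\succeq0,\ \int_M\operatorname{tr}\sigma=1\Big\}.\tag{1}$$
Normalizing $\sigma$ with exponent $p/(p-2)$ instead of $1$ gives $J_p(f)^{2/p}$. For $f=u_p$, the maximizing weight is proportional to
$$\sigma_p=(du_p^\top du_p)^{p/2-1},$$
and the weighted energy density is $\omega_p=\operatorname{tr}(du_p\,\sigma_p\,du_p^\top)=s_1^p+s_2^p$.

Let $\theta_1,\theta_2$ be orthonormal singular directions of $du_p$, and put $\xi_i=du_p\theta_i$, so that $|\xi_i|=s_i$. Variations in the target and in the domain give
$$\int\sum_i s_i^{p-2}\langle\xi_i,\nabla_{\theta_i}Y\rangle=0,\tag{2}$$
$$\int\sum_i s_i^{p}\Big(\langle\theta_i,\nabla_{\theta_i}X\rangle-\frac1p\operatorname{div}X\Big)=0.\tag{3}$$
Here $Y$ is a $W^{1,p}$ vector field along $u_p$ and $X$ is a smooth vector field. Equation (2) says that $u_p$ is harmonic for the Laplacian weighted by $\sigma_p$. By partitions of unity, both identities hold on covers of $M$ for compactly supported fields.

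From now on, $u$ is infinity-harmonic and $p$ runs through a sequence along which $u_p\to u$.

**Definition 3 (Rate of the Weights).**
$$r(x)=\lim_{\delta\to0}\ \limsup_{p\to\infty}\Big(\int_{B(x,\delta)}\omega_p\Big)^{1/p}.$$

We have $\operatorname{Lip}_xu\le r(x)\le L$ by Lemma 1. The set $\{r=L\}$ is where the normalized weights are not exponentially small. Sections 3.1, 3.2 and 3.3 address contributions C1, C2 and C3, respectively. All proofs are in the appendices.

### 3.1 A maximum principle by reweighting

**Proposition 1.** *Let $B\subset\mathbb H^2$ be an open ball, let $\alpha,\beta$ be smooth functions on $\mathbb H^2$, and let $\psi=\alpha+\beta\circ u$. Suppose that $\psi<0$ on $\partial B$, and that at every $x\in B$ with $\psi(x)\ge0$,*
$$\nabla^2\alpha_x(\theta,\theta)+L^2\,\nabla^2\beta_{u(x)}(\vartheta,\vartheta)>0\quad\text{for all unit vectors }\theta,\vartheta.\tag{4}$$
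*Then $\psi<0$ on $B\cap\{r=L\}$.*

The proof multiplies the weights by $\exp(\varepsilon p(\alpha+\beta\circ u_p))$ and normalizes them to a probability distribution. This produces terms of order $p$ in both (2) and (3). Neither has a sign, but their sum is a square up to a vanishing error.

### 3.2 From Weights to Laminations

**Proposition 2.** *We have $E(u)=\{r=L\}$. This set is a geodesic lamination whose leaves are stretched by $u$, and all its minimal sublaminations lie in $\Lambda$. If $\Lambda$ has no orientable minimal sublamination, then $u$ is optimal.*

Together with (F3), Proposition 2 gives part 1 of Theorem 1. It also shows that the weights of an optimal infinity-harmonic map decay exponentially away from $\Lambda$. This allows the surface to be cut near $\Lambda$ at exponentially small cost.

### 3.3 Sliding along the Leaves

Near a closed leaf, sliding is an isometry of the target. This forces the leaves that spiral onto it to balance each other.

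**Proposition 3 (Closed Leaves).** *If some leaves of $E(u)$ spiral onto a closed leaf, then their spiraling ends do not all follow the same orientation of that leaf.*

For non-closed leaves we use a standard model. Let $S\subset M$ be a one-holed torus with geodesic boundary, and let $\Gamma=\pi_1(S)=\langle g_1,g_2\rangle$. The half-turn $\iota_M$ about the crossing point of the axes of $g_1,g_2$ conjugates each generator to its inverse. It descends to the elliptic involution of $S$. Define $\iota_N$ in the same way.

Let $\mu\subset\operatorname{int}S$ be the minimal geodesic lamination with a given irrational slope, and let $\tilde\mu$ be its preimage under $\mathbb H^2\to\mathbb H^2/\Gamma$. The lamination $\mu$ is orientable, and the involution preserves it and reverses its orientation. Cutting $M$ along $\mu$ leaves a surface of genus $g-1$ bounded by two leaves. Both run from a spike $P_-$ to a spike $P_+$, and the involution exchanges the spikes.

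**Proposition 4 (Non-Closed Leaves).** *If $1<L<2$ and $E(u)=\mu$, then $u\circ\iota_M=\iota_N\circ u$ on $\tilde\mu$.*

The involution need not extend to an isometry of $M$ or $N$. Proposition 4 says that the weights enforce this local symmetry whatever the geometry outside $S$.

## 4 Examples

### 4.1 Surfaces of Genus Two

In genus two, the hyperelliptic involution is an isometry of both surfaces. Uniqueness of $u_p$ then fixes every slide except the one along a separating closed geodesic, which Proposition 3 handles.

**Proposition 5.** *If $g=2$, then $E(u)=\Lambda$.*

### 4.2 Surfaces of Higher Genus

Let $g\ge3$, and take any $M$ with $S$ and $\mu$ as above. We complete $\mu$ to three laminations with triangular complementary regions by adding arcs between the spikes:

- In $\nu_+$, every added arc has both ends at $P_+$.
- In $\nu_-$, every added arc has both ends at $P_-$.
- In $\nu_0$, exactly one added arc has both ends at $P_-$, and at least two have both ends at $P_+$.

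Let $N_0$ be obtained by stretching $M$ along $\nu_0$ by a factor $L_0$. Let $N_\delta$ be obtained by stretching $N_0$ along $\nu_+$ and then along $\nu_-$, each time by $e^\delta$.

**Proposition 6.** *For all but finitely many $L_0\in(1,2)$ and all sufficiently small $\delta>0$, the pair $(M,N_\delta)$ has $L=L_0e^{2\delta}$ and $\Lambda=\mu$, and no infinity-harmonic map $M\to N_\delta$ is optimal.*

The first stretch leaves exactly one feasible slide, which is not symmetric. The two small stretches remove all extra leaves from the canonical lamination, while the symmetric slide stays infeasible. Propositions 5 and 6 give parts 2 and 3 of Theorem 1.

## 5 Conclusion

We studied infinity-harmonic maps through the exponential rate of their Laplacian weights. Their stretch locus is always a geodesic lamination. It equals the canonical lamination for all pairs of surfaces of genus $g$ exactly when $g=2$. We do not decide whether the full family $u_p$ converges, or whether Proposition 4 extends to $L\ge2$.

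## A Auxiliary Lemmas

Constants $C$ do not depend on $p$, which is always taken large. By minimality,
$$J_p(u_p)\le 2\operatorname{Area}(M)L^p.\tag{5}$$
In particular, the maps $u_p$ are bounded in $W^{1,4}$, and hence in $C^{1/2}$.

**Lemma 1.** *The rate $r$ is upper semicontinuous, and $\operatorname{Lip}_xu\le r(x)\le L$. If $D$ is compact and continuous functions $\psi_p$ converge uniformly to $\psi$ on $D$, then*
$$\sup_{\operatorname{int}D}re^{\psi}\ \le\ \limsup_p\Big(\int_De^{p\psi_p}\omega_p\Big)^{1/p}\ \le\ \max_D re^{\psi}.$$

*Proof.* Semicontinuity follows from the definition, and $r\le L$ follows from (5). For a small ball $B$ and fixed $q$, weak lower semicontinuity and Hölder's inequality give
$$\big\||du|_{\rm op}\big\|_{L^q(B)}\le|B|^{1/q}\limsup_p\Big(\int_B\omega_p\Big)^{1/p}.$$
Letting $q\to\infty$ and shrinking $B$ gives $\operatorname{Lip}_xu\le r(x)$. In the last claim, the lower bound follows by restricting to a small ball. The upper bound follows by covering $D$ with finitely many small balls. ∎

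**Lemma 2.** *For concentric balls of sufficiently small radii $\varrho$ and $2\varrho$,*
$$\int_{B_\varrho}\omega_p^2\le Cp^4\varrho^{-2}\Big(\int_{B_{2\varrho}}\omega_p\Big)^2,$$
*with $C$ independent of $\varrho$.*

*Proof.* Write $\|\cdot\|_p$ for the Schatten norm and $\omega(f)=\|df\|_p^p$. Put $I=\int_{B_{2\varrho}}\omega_p$. Let $X$ be supported in $B_{2\varrho}$, equal to a normal coordinate field near $\overline{B_\varrho}$, and satisfy $|\nabla^kX|\le C\varrho^{-k}$ for $k\le2$. Let $\varphi_t$ be its flow, and let $f_t=u_p\circ\varphi_t$.

A change of variables gives $J_p(f_t)=\int\|du_pK_t\|_p^p\,j_t$. In a fixed orthonormal frame, the matrices $K_t$ and the Jacobians $j_t$ are smooth in $t$ and trivial outside $B_{2\varrho}$. Their $k$-th derivatives at $t=0$ are $O(\varrho^{-k})$ for $k\le2$. The function $A\mapsto\|A\|_p^p$ is $C^2$, with Hessian bounded by $Cp^2\|A\|_p^{p-2}$. Since $J_p(f_t)$ is minimal at $t=0$, for small $t$ we get
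$$J_p(f_t)-J_p(u_p)\le Cp^2\varrho^{-2}t^2I.$$

Let $m$ be the pointwise midpoint of $u_p$ and $f_t$, and let $w$ be their distance. In a parallel frame along the connecting geodesic,
$$dm=\tfrac12\operatorname{diag}\big(1,1/\cosh(w/2)\big)(du_p+df_t).$$
Hence $\sqrt{\omega(m)}\le\frac12(\sqrt{\omega_p}+\sqrt{\omega(f_t)})$. Squaring, integrating and using $J_p(m)\ge J_p(u_p)$ gives
$$\int\big(\sqrt{\omega(f_t)}-\sqrt{\omega_p}\big)^2\le2\big(J_p(f_t)-J_p(u_p)\big).$$

On $B_{2\varrho}$ we have $\sqrt{\omega(f_t)}=(1+O(p|t|/\varrho))\sqrt{\omega_p}\circ\varphi_t$. The difference quotients of $\sqrt{\omega_p}$ are therefore bounded in $L^2$, and
$$\int_{B_\varrho}|\nabla\sqrt{\omega_p}|^2\le Cp^2\varrho^{-2}I.$$
The scaled embedding $H^1\subset L^4$ finishes the proof. ∎

**Lemma 3.** *Let $f:\mathbb H^2\to\mathbb H^2$ be $L$-Lipschitz with $L>1$. Suppose that $x,x'$ are at distance $R$ from $x_0$ and that their images are at distance $LR$ from $f(x_0)$. Then the angles $\phi$ at $x_0$ and $\phi'$ at $f(x_0)$ satisfy $\phi'\le\phi$, strictly if $0<\phi<\pi$. In particular, two geodesics stretched by $f$ cannot cross.*

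*Proof.* Let $d=d(x,x')\le2R$. Since $\sinh(Lt)/\sinh t$ is strictly increasing,
$$\sin\frac{\phi'}2\le\frac{\sinh(Ld/2)}{\sinh(LR)}\le\frac{\sinh(d/2)}{\sinh R}=\sin\frac\phi2,$$
strictly if $0<d<2R$. At a crossing, two supplementary angles would both decrease, which is impossible. ∎

Now let $f,h$ be $L$-Lipschitz maps that are equivariant for the same group actions. Suppose that $f$ stretches the leaves of a compact lamination $\nu$ in the quotient. For a unit-speed lifted leaf $\gamma$, define the *slide* $\tau(\dot\gamma(s))$ as the signed distance along $f\gamma$ from $f\gamma(s)$ to the nearest-point projection of $h\gamma(s)$. This is a continuous function on the set $T^1\nu$ of unit tangent vectors to leaves, and $\tau(-z)=-\tau(z)$.

**Lemma 4.** *The slide is nonincreasing along each oriented leaf. If it is constant along $\gamma$, then $h\gamma(s)=f\gamma(s+\tau/L)$. On an oriented minimal sublamination it is constant, and on a non-orientable one it vanishes.*

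*Proof.* At distance $d$ from a geodesic, the differential of the projection has norm $1/\cosh d$. The projection of $h\gamma$ therefore has speed at most $L$, which gives monotonicity. If its speed is identically $L$, then $h\gamma$ lies on $f\gamma$.

A continuous nonincreasing function is constant on a compact minimal set of a flow, because the set where it is smallest is closed and forward invariant. For a minimal lamination, the unit tangent vectors form two opposite minimal sets in the orientable case. Otherwise they form a single minimal set, and then $\tau=-\tau$. ∎

## B Proof of Proposition 1

Suppose that some $x_0\in B$ has $r(x_0)=L$ and $\psi(x_0)\ge0$. Choose $\delta,\kappa>0$ such that $W=\{x\in B:\psi>-\delta\}$ has closure in $B$ and the left side of (4) is at least $\kappa$ on $W$. Take $\eta\in C_c^\infty(B)$ equal to $1$ on $W$.

**Reweighting.** Fix $\varepsilon\in(0,1)$ and set
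$$\psi_p=\alpha+\beta\circ u_p,\qquad c_p^p=\int_Be^{\varepsilon p\psi_p}\omega_p,\qquad m=\frac{e^{\varepsilon\psi_p}}{c_p},\qquad t_i=ms_i.$$
Then $t_1^p+t_2^p$ is a probability density on $B$. By Lemma 1, we can pass to a subsequence along which $c_p\to c\in[L,Le^{C\varepsilon}]$. On $\overline B\setminus W$ we have $re^{\varepsilon\psi}\le Le^{-\varepsilon\delta}$, so this set has exponentially small probability.

By the $C^{1/2}$ bound, $m^p$ varies by a bounded factor on balls of radius $2p^{-2}$. Apply Lemma 2 with $\varrho=p^{-2}$ and sum over a cover with bounded overlap. This gives
$$\int_{\operatorname{supp}\eta}t_1^{2p}\le Cp^8.\tag{6}$$

**The identity.** Put $X=\nabla\alpha$ and $Y=\nabla\beta\circ u_p$. Write $X_i=\langle X,\theta_i\rangle$ and $Y_i=\langle Y,\xi_i\rangle$, so that $\gamma_i:=d\psi_p(\theta_i)=X_i+Y_i$.

Test (2) with $\eta m^{p-2}Y$ and (3) with $\eta m^pX$. The second field is admissible by approximation in $W^{1,2}$, since $\omega_p\in L^2$. Adding the results gives
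$$\sum_i\int_{\operatorname{supp}\eta}t_i^{p-2}I_i=0,\tag{7}$$
where $|I_i|\le Cp(1+t_1)^3$ everywhere, and on $W$,
$$I_i=\nabla^2\beta(\xi_i,\xi_i)+t_i^2\nabla^2\alpha(\theta_i,\theta_i)+\varepsilon\gamma_i\big[(p-2)Y_i+pt_i^2X_i\big]-\varepsilon t_i^2\,d\psi_p(X)-\frac{t_i^2}{p}\Delta\alpha.$$

**Negligible regions.** Call a pair $(x,i)$ *good* if $x\in W$ and
$$1-p^{-2/3}\le t_i\le t_1\le1+p^{-2/3}.$$
The other pairs contribute $o(1)$ to (7):

- Those with $t_1>1+p^{-2/3}$ contribute at most $Cp^9(1+p^{-2/3})^{1-p}$, by (6).
- Among the rest, those with $t_i<1-p^{-2/3}$ contribute at most $Cp(1-p^{-2/3})^{p-2}$.
- The remaining ones lie outside $W$ and contribute at most $Cp$ times an exponentially small probability.

The same estimates show that $\sum_i\int_{\rm good}t_i^{p-2}\to1$.

**Positivity.** For a good pair, completing the square gives
$$\gamma_i\big[(p-2)Y_i+pt_i^2X_i\big]=(p-2)\gamma_i^2+(pt_i^2-p+2)\gamma_iX_i\ \ge\ -\frac{(pt_i^2-p+2)^2}{4(p-2)}X_i^2\ \ge\ -Cp^{-1/3}.$$
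Also, $s_i=t_i/m=L+O(\varepsilon)+o(1)$ and $|d\psi_p|\le C$. By (4) and uniform convergence, $I_i\ge\kappa-C\varepsilon-o(1)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts (7). ∎

## C Proof of Proposition 2

Lemma 1 gives $E(u)\subset\{r=L\}$. Conversely, let $r(x_0)=L$ and $y_0=u(x_0)$, and take any ball $B=B(x_0,R)\subset\mathbb H^2$. Define
$$q(x)=\cosh\frac{d(u(x),y_0)}{L}-\cosh d(x,x_0)\le0,\qquad Z=\{x\in\partial B:q(x)=0\}.$$
We claim that $0$ lies in the convex hull of the unit directions from $y_0$ to $u(Z)$.

Suppose not. Then the compact, possibly empty, set $u(Z)$ lies strictly on one side of a geodesic through $y_0$. Let $\ell$ be the hyperbolic sine of the signed distance to that geodesic, negative on $u(Z)$. For small $\delta>0$, the function
$$\beta_0=\ell+\delta\big(\cosh d(\cdot,y_0)-1\big)$$
is negative on $u(Z)$ and vanishes at $y_0$. Its Hessian is $\beta_0+\delta$ times the metric. For large $K$, the function $\psi=Kq+\beta_0\circ u$ is negative on $\partial B$. It has the form required in Proposition 1, with
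$$\alpha=-K\cosh d(\cdot,x_0),\qquad \beta=K\cosh\big(d(\cdot,y_0)/L\big)+\beta_0.$$

The Hessian of $\cosh(d/L)$ has eigenvalues $L^{-2}\cosh(d/L)$ and $L^{-1}\sinh(d/L)\coth d$. The second is at least the first, because $L\tanh(d/L)\ge\tanh d$. So the left side of (4) is at least
$$Kq+L^2(\beta_0\circ u+\delta).$$
Where $\psi\ge0$ we have $\beta_0\circ u\ge-Kq\ge0$, so this quantity is positive. Proposition 1 now contradicts $\psi(x_0)=0$, which proves the claim.

By Carathéodory's theorem, either two of the directions are opposite, or three of them make angles in $(0,\pi)$ that sum to $2\pi$. In the second case, Lemma 3 gives three directions at $x_0$ whose pairwise angles sum to more than $2\pi$. This is impossible, so two directions are opposite. Hence $u$ multiplies distances by $L$ along a diameter of $B$.

Letting $R\to\infty$ gives a stretched complete geodesic through $x_0$. Thus $\{r=L\}=E(u)$ is a closed union of stretched geodesics. These do not cross by Lemma 3, so $E(u)$ is a lamination.

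Finally, apply Lemma 4 with $f=u$ and any best Lipschitz map $h$. It shows that $h$ stretches every minimal sublamination of $E(u)$, so these lie in $\Lambda$. If all of them are non-orientable, then $\tau$ tends to zero at both ends of every leaf and therefore vanishes. In that case $E(u)\subset E(h)$ for every $h$, and $u$ is optimal. ∎

## D Proof of Proposition 3

By (F3), $\nu=u(E(u))$ is the lamination of $N$ corresponding to $E(u)$. Suppose that at least one end spirals onto its closed leaf $\gamma_0$, and that all such ends follow the orientation of $\gamma_0$. Let $Y_0$ be the Killing field in a collar of $\gamma_0$ that equals $-\dot\gamma_0$ on $\gamma_0$.

On each of the finitely many spiraling ends, choose a compact segment inside the collar. Removing the interiors of these segments splits $\nu$ into two disjoint compact sets. One consists of $\gamma_0$ and the spiraling tails. Set $Y=Y_0$ near this set and $Y=0$ near the other.

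To interpolate along a segment, use Fermi coordinates $(s,n)$ with $s$ increasing toward $\gamma_0$. The tangential component of a Killing field is constant along a geodesic, and for $Y_0$ it equals $-1$. Thus $V=Y_0+\partial_s$ is a Killing field that is normal to the segment along it. Put
$$Y=-\chi_1(s)\,\partial_s+\chi_3(s)\,V-K\chi_2(s)^2\,n\,\partial_n.$$
Here $\chi_1$ increases smoothly from $0$ to $1$ inside the segment. The cutoff $\chi_2\ge0$ has compact support in $\{\chi_1'>0\}$, and $\chi_3$ passes from $0$ to $1$ within $\{\chi_2=1\}$.

For a vector $z$ with orthonormal components $(z_1,z_2)$ in these coordinates,
$$\langle\nabla_zY,z\rangle\le-\chi_1'z_1^2-K\chi_2^2z_2^2+C\chi_2\big(|n|z_1^2+(1+K|n|)|z_1z_2|\big),$$
with $C$ independent of $K$. For large $K$ and $|n|\le1/K$, this is at most $-\frac12\chi_1'z_1^2-\frac12K\chi_2^2z_2^2$.

Extend $Y$ from a small neighborhood of $\nu$ to a smooth field on $N$. The form $\langle\nabla_zY,z\rangle$ is nonpositive near $\nu$ and negative definite near $u(x_0)$ for some $x_0\in E(u)$. Testing (2) with $Y\circ u_p$ gives
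$$\int_{B(x_0,\delta)}\omega_p\le C\int_D\omega_p$$
for some $\delta>0$ and some compact set $D$ disjoint from $E(u)$. By Lemma 1 and Proposition 2, $L\le\max_Dr<L$, a contradiction. ∎

## E Proof of Proposition 4

Let $v_p=\iota_N\circ u_p\circ\iota_M$ and $v=\iota_N\circ u\circ\iota_M$. These maps are $\Gamma$-equivariant. The map $v_p$ satisfies (2) with its own weights, and its energy density is $\omega_p\circ\iota_M$. By Lemma 4, $d(u,v)$ is constant on $\mu$. Suppose that this constant is positive.

Choose $\eta\in C_c^\infty(\operatorname{int}S)$ with $0\le\eta\le1$, equal to $1$ near $\mu$, and supported where $d(u,v)>0$. On its support, $w=d(u_p,v_p)$ is bounded above and away from zero. Let $D=\operatorname{supp}\eta\setminus\operatorname{int}\{\eta=1\}$. By Proposition 2 and Lemma 1, there is $L_1<L$ such that
$$r<L_1\ \text{ on }D\cup\iota_MD,\qquad\int_{D\cup\iota_MD}\omega_p\le L_1^p.\tag{8}$$

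**Step 1: comparing the two solutions.** Let $(T,\mathsf n)$ be the parallel tangent and normal frame along the geodesic from $u_p(x)$ to $v_p(x)$. Write
$$A=du_p=a\,T+b\,\mathsf n,\qquad A'=dv_p=a'\,T+b'\,\mathsf n,$$
where $a,b,a',b'$ are one-forms. Then $dw=a'-a$. By the Jacobi equation, $\nabla T$ equals $c\,\mathsf n$ along $u_p$ and $c'\,\mathsf n$ along $v_p$, where
$$c=\frac{b'-b\cosh w}{\sinh w},\qquad c'=\frac{b'\cosh w-b}{\sinh w}.$$
Let $Y$ and $Y'$ be the field $\tanh(w/2)\,T$ along $u_p$ and $v_p$, respectively. Then
$$\nabla Y=\frac{A'-A-(\cosh w-1)\,b\,\mathsf n}{1+\cosh w},\qquad\nabla Y'=\frac{A'-A+(\cosh w-1)\,b'\,\mathsf n}{1+\cosh w}.$$

Set $\Phi(A)=A(A^\top A)^{p/2-1}$ and $|Q|_\sigma^2=\operatorname{tr}(Q\sigma_pQ^\top)$. Test the two equations with $\eta Y$ and $\eta Y'$, and subtract. The terms containing $d\eta$ are $O(L_1^p)$ by (8) and Hölder's inequality. Dropping the nonnegative term $\langle\Phi(A'),b'\mathsf n\rangle$ leaves
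$$\int\eta\,\frac{\langle\Phi(A')-\Phi(A),A'-A\rangle+(\cosh w-1)|b|_\sigma^2}{1+\cosh w}\le CL_1^p.$$

We claim that
$$\langle\Phi(A')-\Phi(A),A'-A\rangle\ge\tfrac14|A'-A|_\sigma^2.\tag{9}$$
The scalar function $F(t)=|t|^{p-2}t$ satisfies $(F(t')-F(t))(t'-t)\ge\frac12|t|^{p-2}(t'-t)^2$. Apply this to each pair of eigenvalues of two symmetric matrices $H,H'$. Summing with the squared inner products of the eigenvectors as coefficients gives
$$\operatorname{tr}\big[(F(H')-F(H))(H'-H)\big]\ge\tfrac12\operatorname{tr}\big[|H|^{p-2}(H'-H)^2\big].$$
Taking $H=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, and $H'$ likewise, proves (9). Consequently,
$$\int\eta\,\big(|b|_\sigma^2+|c|_\sigma^2\big)\le CL_1^p.\tag{10}$$

**Step 2: the weights are almost invariant under the geodesic flow.** The maps $U_p=(u_p,T)$ send $\operatorname{supp}\eta$ to $T^1N$ and converge uniformly to a Lipschitz map $U$. Let $G^t$ be the geodesic flow and $\mathcal X$ its generator. For a smooth function $\chi$ on $T^1N$, define
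$$m_p(\chi)=\int\eta\,\chi(U_p)\,\omega_p.$$
We have $d(\chi\circ U_p)=(\mathcal X\chi)\,a+\chi_1b+\chi_2c$, where $|\chi_1|,|\chi_2|\le C\|\chi\|_{C^1}$. Testing (2) with $\eta\,\chi(U_p)\,T$ gives
$$\int\eta\Big[(\mathcal X\chi)|a|_\sigma^2+\chi_1\langle a,b\rangle_\sigma+\chi_2\langle a,c\rangle_\sigma+\chi\langle b,c\rangle_\sigma\Big]+\int\chi\langle a,d\eta\rangle_\sigma=0.$$
Since $\omega_p=|a|_\sigma^2+|b|_\sigma^2$, the Cauchy–Schwarz inequality with (5), (8) and (10) yields $|m_p(\mathcal X\chi)|\le C\|\chi\|_{C^1}(LL_1)^{p/2}$. Integrating along the flow,
$$|m_p(\chi\circ G^t)-m_p(\chi)|\le C_{\chi,t}\,(LL_1)^{p/2}.\tag{11}$$

Fix $L'$ with $\sqrt{LL_1}<L'<L$, and let $\mathcal R=\{x\in\operatorname{supp}\eta:r(x)\ge L'\}$. This is a compact subset of $\operatorname{int}\{\eta=1\}$. We show that $\mathcal K=U(\mathcal R)$ is invariant under the flow.

Suppose that $z\in\mathcal K$ and $G^tz\notin\mathcal K$. Choose $\chi\ge0$ that is positive at $G^tz$ and has support disjoint from $\mathcal K$. Lemma 1 gives
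$$\limsup_p m_p(\chi)^{1/p}<L'\le\limsup_p m_p(\chi\circ G^t)^{1/p},$$
which contradicts (11).

**Step 3: $u(\mathcal R)$ has zero area.** As a Lipschitz image of a compact subset of a surface, $\mathcal K$ is 2-rectifiable and has finite Hausdorff measure $\mathcal H^2$. In a flow box it is the product of a set with an interval. Its approximate tangent plane therefore contains $\mathcal X$ almost everywhere.

Give $T^1N$ the metric in which the standard flow, unstable and stable fields are orthonormal, so that $dG^t=\operatorname{diag}(1,e^t,e^{-t})$. On any plane containing $\mathcal X$, the Jacobians of $G^t$ and $G^{-t}$ sum to at least $e^t$. Invariance and the area formula give
$$2\mathcal H^2(\mathcal K)=\mathcal H^2(G^t\mathcal K)+\mathcal H^2(G^{-t}\mathcal K)\ge e^t\,\mathcal H^2(\mathcal K).$$
Thus $\mathcal H^2(\mathcal K)=0$, and the projection $u(\mathcal R)$ has zero area.

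**Step 4: a spike cannot be collapsed.** Lift a spike of $\mu$ to the upper half-plane so that its sides are $x=0$ and $x=1$. By (F3), their images are distinct asymptotic geodesics, which we normalize in the same way. Write $u=(u^1,u^2)$ and $Q_k=[0,1]\times[k,\infty)$. For large $k$, the region $Q_k$ projects into $\{\eta=1\}$.

The side $x=0$ is stretched, and $(x,y)$ is within distance $1/y$ of it. Hence
$$\log u^2(x,y)=L\log y+c_0+O(1/y).\tag{12}$$
It follows that for every $x\in[0,1]$,
$$\int_k^\infty\big(L-y\,\partial_y\log u^2\big)\frac{dy}y\le\frac Ck.$$
The factor in parentheses is nonnegative. By Lemma 1, it is at least $L-L'$ almost everywhere off the lift of $\mathcal R$. Since the area element is $dx\,dy/y^2$, the part of $Q_k$ off this lift has area at most $Ck^{-2}$. Step 3 then gives
$$\operatorname{Area}(u(Q_k))\le Ck^{-2}.$$

On the other hand, $u^1$ equals $0$ and $1$ on the two sides. By (12) and the Poincaré–Miranda theorem on tall rectangles, $u(Q_k)$ contains $(0,1)\times(C'k^L,\infty)$ for a constant $C'$. This set has area $1/(C'k^L)$. Since $L<2$, letting $k\to\infty$ gives a contradiction. Hence $u=v$ on $\tilde\mu$. ∎

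## F Proof of Proposition 5

The hyperelliptic involution $\jmath$ is realized by an isometry in both structures. It acts by $-1$ on homology and preserves every simple closed geodesic (Haas & Susskind, 1989). By density, it preserves every measured lamination.

Every minimal lamination carries a transverse measure. If the lamination is orientable and is not a separating closed geodesic, then some closed curve crosses it, always in the same direction. Its homology class is then nonzero, so $\jmath$ reverses its orientation.

By uniqueness, $u_p$ commutes with $\jmath$, and so does $u$. Take an optimal map and replace it by its pointwise midpoint with its $\jmath$-conjugate. By convexity of the distance, the resulting map $h$ is optimal, and it commutes with $\jmath$.

Let $\tau$ be the slide of $h$ relative to $u$ on $T^1E(u)$. It is $\jmath$-invariant. By Lemma 4, it vanishes on every minimal sublamination except possibly a separating closed geodesic $\gamma_0$. A lamination in genus two contains at most one such geodesic. It suffices to show that $\tau$ is constant on each leaf, since then $E(u)\subset E(h)=\Lambda$.

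If $\tau$ vanishes on all minimal sublaminations, this follows from monotonicity. Otherwise, orient $\gamma_0$ so that $\tau(\dot\gamma_0)=-\tau_0<0$. By monotonicity, $|\tau|\le\tau_0$ everywhere.

Suppose that the forward end of a leaf spirals onto $\gamma_0$ against this orientation. Then $\tau\to\tau_0$ at that end, so $\tau\equiv\tau_0$ on the leaf. Its other end, traversed outward, must spiral onto $\gamma_0$ with the orientation. Both ends lie on the same side of $\gamma_0$, because $\gamma_0$ separates. Ends that spiral in opposite directions on the same side cross, which is impossible.

All ends that spiral onto $\gamma_0$ therefore follow its orientation. By Proposition 3, there are none. Hence $\tau$ vanishes on every leaf other than $\gamma_0$, and it is constant on $\gamma_0$. ∎

## G Proof of Proposition 6

**The three laminations exist.** For $\nu_+$, cut off $P_-$ by the arc that forms a triangle with the two boundary leaves, and triangulate the remainder. Construct $\nu_-$ symmetrically.

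For $\nu_0$, start with a nonseparating arc that has both ends at $P_-$. Its complement is connected and has genus $g-2\ge1$. Add two arcs based at $P_+$ that generate a handle. Then keep adding disjoint arcs with an end at $P_+$ for as long as possible. Every complementary region retains a corner at $P_+$, and any region other than a triangle admits another arc from that corner. The process therefore ends in a triangulation of the required kind.

**The canonical lamination is $\mu$.** Let $f_0:M\to N_0$ be the first stretch map, and let $f_\delta:M\to N_\delta$ be the composition of all three. The map $f_\delta$ is $L_0e^{2\delta}$-Lipschitz and stretches $\mu$ by this factor. Lifts of homotopic maps stay at bounded distance, so $L=L_0e^{2\delta}$. Lemma 4 gives $\mu\subset\Lambda$.

Conversely, a leaf of $\Lambda$ is stretched by $f_\delta$, by (F1). It must then be stretched by the full factor at each of the three stages. By Lemma 3, it crosses neither $\nu_+$ nor $\nu_-$. Their complementary regions are ideal triangles, so it is a leaf of both, and hence of $\mu$.

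**The map $f_0$ is not symmetric.** Near $P_+$, the lamination $\nu_0$ divides each horocyclic arc in fixed proportions $a_1,\dots,a_{k_+}>0$. Let $b_1,\dots,b_{k_-}$ be the proportions at $P_-$. These numbers depend only on $M$ and $\nu_0$. Counting ends of arcs gives $k_+>k_-$.

By (F4), $f_0$ sends short horocyclic arcs of length $\ell$ across the two spikes to horocyclic arcs of lengths
$$\ell^{L_0}\sum_ia_i^{L_0}\qquad\text{and}\qquad\ell^{L_0}\sum_jb_j^{L_0}.$$
The involutions exchange the spikes isometrically. If $f_0\circ\iota_M=\iota_{N_0}\circ f_0$ on $\tilde\mu$, the two sums must therefore agree.

The analytic function $t\mapsto\sum_ia_i^t-\sum_jb_j^t$ is nonzero at $t=0$, so it has finitely many zeros in $[1,2]$. Take $L_0\in(1,2)$ different from these zeros. Then $f_0$ does not commute with the involutions on $\tilde\mu$.

**No best Lipschitz map to $N_0$ is symmetric.** Let $h:M\to N_0$ be $L_0$-Lipschitz, and let $\tau$ be its slide relative to $f_0$ on $T^1\nu_0$. On the positively oriented leaves of $\mu$, it equals a constant $\tau_0$.

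Along an arc with both ends at $P_+$, the slide passes from $-\tau_0$ to $\tau_0$, so $\tau_0\le0$. Along the arc with both ends at $P_-$, it passes from $\tau_0$ to $-\tau_0$, so $\tau_0\ge0$. Thus $\tau_0=0$ and $h=f_0$ on $\tilde\mu$.

**Passing to the limit.** Suppose that for some sequence $\delta_k\downarrow0$ there are optimal infinity-harmonic maps $h_k:M\to N_{\delta_k}$. Then $E(h_k)=\mu$, and $L_0e^{2\delta_k}<2$ for large $k$. Proposition 4 gives
$$h_k\circ\iota_M=\iota_{N_{\delta_k}}\circ h_k\quad\text{on }\tilde\mu.$$

By (F4), we may normalize the holonomies of $N_{\delta_k}$ so that they converge to that of $N_0$. The half-turns then converge as well. For fixed $x$, the point $h_k(x)$ is moved a bounded distance by the holonomies of both $g_1$ and $g_2$, so it stays in a bounded set.

By the Arzelà–Ascoli theorem, a subsequence of $h_k$ converges to an equivariant $L_0$-Lipschitz map that commutes with the involutions on $\tilde\mu$. We have just shown that no such map exists. Hence, for all sufficiently small $\delta>0$, no infinity-harmonic map $M\to N_\delta$ is optimal. ∎
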